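# When Are Population Snapshots Autonomous? A Complete Criterion in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Autonomy asks one time-independent drift to explain every snapshot of an evolving population. It is expected both to make the model falsifiable and to reveal circulation. We determine what it implies as the dimension grows, for Gaussian and for nonlinear interacting populations, when marginals are compared in total variation. Let $I_t$ be the Fisher information that one individual carries about the time, and let $W_t$ be the squared Wasserstein speed of the population. A time-indexed diffusion with noise $\sigma$ can be replaced by an autonomous one, with vanishing error in every marginal and vanishing path-space relative entropy per coordinate, **if and only if**, asymptotically,
$$W_t\,\frac{d}{dt}\frac1{I_t}\ \ge\ 2\sigma^2 .$$
A thermodynamic uncertainty relation is thus the only obstruction to autonomy. Two companion criteria complete the picture. Bounded relative entropy is possible exactly when a Fisher dissipation identity holds, and some time-homogeneous Markov process fits exactly when $I_t$ does not increase. None of the three criteria involves the circulation. If one time-indexed explanation of the data can be made autonomous, then all can, including the curl-free one.

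## 1 Introduction

Destructive measurements show where a population is at several times, but not how its members move. The usual model is
$$dZ_t=F_t(Z_t)\,dt+\sqrt{2\sigma^2}\,dB_t, \tag{1}$$
with state dimension $m$, where only the marginals $\rho_t$ are accessible. Adding to $F_t$ a field $h_t$ with $\nabla\cdot(\rho_th_t)=0$ changes no marginal. This gauge hides circulation (Weinreb et al., 2018). Moreover, any reasonable marginal path is generated by some $F_t$, so the time-indexed model cannot be rejected.

Nguyen and Malysheva (2026) propose autonomy, $F_t\equiv F$, as a remedy for both defects. At the level of instantaneous Fokker–Planck constraints, they prove that $m$ generic Gaussian shapes remove every polynomial gauge direction. They also give one example where a failure of autonomy is detectable within a linear model and one where a hidden state goes unnoticed. Two questions remain. Which marginal paths are compatible with an autonomous drift? For those paths, which time-indexed explanations does autonomy exclude?

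Counting equations suggests that few paths are compatible, since a field of $m$ variables must satisfy an equation in $m+1$ variables. In high dimension this count is misleading. The state of one individual reveals the time to within $m^{-1/2}$, so an autonomous field can read a clock. We show that the only thing it cannot freely control is the rate at which this clock loses precision.

1. **A criterion for autonomy** (§2.2). For three notions of autonomous replacement, we give a necessary and sufficient condition consisting of one scalar relation per time (Thm. 2).

2. **What autonomy identifies** (§2.3). It restricts the timing of the path and the noise level. It does not restrict the circulation (Cor. 4) or the curve of distributions that the population traverses (Cor. 5).

3. **Explicit autonomous fields** (§3). A clock substitution with a speed correction removes all time dependence except one Hermite mode (Prop. 6). Thin barriers and a shear then tune that mode over its entire feasible range (Prop. 7).

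**Positioning.** Existing identifiability results take autonomy as given and compare exact laws in fixed dimension. They cover linear drifts (Guan et al., 2024), gradient drifts (Guan et al., 2025), several initial densities (Botvinick-Greenhouse and Yang, 2026), and smooth SDEs with a generic initial density (Yu and Li, 2026). We address existence, and we show that such uniqueness is not stable uniformly in the dimension.

For exactly autonomous diffusions, the necessity of our conditions is essentially known. Ito and Dechant (2020) prove that $I_t$ decays and propose its growth as a sign of hidden variables. Our inequality belongs to the family of thermodynamic uncertainty relations (Barato and Seifert, 2015), with the excess entropy production of Dechant et al. (2022) as its cost. Its proof adapts the time-rescaling argument of Dechant and Sasa (2018) and Liu et al. (2020). The new statements are sufficiency, and necessity when the marginals agree only approximately.

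That a high-dimensional state encodes time underlies pseudotime (Trapnell et al., 2014) and generative models without noise conditioning (Sun et al., 2025). We also use Le Cam's one-step estimator and two classical homogenization effects: shear enhances diffusion (Taylor, 1953), and periodic barriers suppress it (Lifson and Jackson, 1962).

## 2 What autonomy requires of evolving marginals

We first describe the class of paths and then state the criterion. Proofs are in Apps. B–E.

The state space $\mathcal X$ is $\mathbb R^m$ or $\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$. Every object is a sequence indexed by $m$, and constants do not depend on $m$. Paths are defined on a fixed compact interval $\mathcal T$ whose interior contains the observation window $[0,T]$. A dot denotes $\partial_t$, and $\mathbb E_t$ denotes expectation under $\rho_t$. We write
$$\ell_t=\log\rho_t,\qquad s_t=\nabla\ell_t,\qquad \mathcal Ab=\nabla\cdot b+b\cdot s_t .$$
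The Stein operator $\mathcal A$ satisfies $\mathbb E_t[u\,\mathcal Ab]=-\mathbb E_t[b\cdot\nabla u]$.

### 2.1 Regular paths and their explanations

A smooth vector field is *tame* if it and each of its time derivatives satisfy the following, uniformly in $t$ and $m$.

- On $\mathbb R^m$: the field $b$ is affine, with $\|\nabla b\|_{\rm op}\le C$ and $|b(0)|\le C\sqrt m$.
- On $\mathbb T^m$: for each $j\ge0$, the array $\sup_x|\partial_{i_1}\cdots\partial_{i_j}b_{i_0}|$ sums to at most $C_j$ when any one index is fixed and the others are summed.

The second class contains nonlinear networks of bounded degree, as well as mean-field interactions, with uniformly smooth couplings.

A smooth positive path is *regular* if:

- **(R1)** $s_t$ is tame, and $\partial_t\rho_t+\nabla\cdot(\rho_t\nabla\phi_t)=0$ with $\nabla\phi_t$ tame.
- **(R2)** The Poincaré constants of the $\rho_t$ are bounded.
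- **(R3)** Some function $f(x)$ with tame gradient satisfies $\frac d{dt}\mathbb E_tf\ge cm$ with $c>0$.

Condition (R3) says that an extensive score, such as a sum of marker genes, advances with time.

An *explanation* with noise $\sigma>0$ is a drift
$$F_t=\sigma^2s_t+\nabla\phi_t+h_t,\qquad \rho_th_t=\nabla\cdot(\rho_ta_t),$$
where $h_t$ is tame and $a_t(x)$ is a smooth antisymmetric matrix of bounded operator norm. Every explanation generates the path through (1). The circulation is $h_t$, and $h_t=0$ gives the minimum-action explanation.

**Proposition 1 (Examples).** *Conditions (R1) and (R2) hold in the following cases.*

*(i) $\rho_t=\mathcal N(\mu_t,\Sigma_t)$, where $\Sigma_t$, $\Sigma_t^{-1}$, $\mu_t/\sqrt m$ and their time derivatives are bounded. Here every tame drift that generates the path is an explanation.*

*(ii) $\rho_t$ is obtained by transporting, along any tame gradient field on $\mathbb T^m$, a product of uniformly smooth and uniformly positive densities.*

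*Given (R1) and (R2), condition (R3) holds on an interval of fixed length around any time at which $\mathbb E_t\dot\ell_t^2\ge cm$.*

Three functionals of the path will matter:
$$I_t=\mathbb E_t\dot\ell_t^{\,2},\qquad W_t=\mathbb E_t|\nabla\phi_t|^2,\qquad J_t=\mathbb E_t|\dot s_t|^2 .$$
Here $1/I_t$ is the Cramér–Rao variance for reading the time from one individual, and $W_t/\sigma^2$ is the least entropy production compatible with the path. Since $\dot\ell=-\mathcal A\nabla\phi$,
$$I_t=\mathbb E_t[\nabla\phi_t\cdot\dot s_t],\qquad\text{so}\qquad I_t^2\le W_tJ_t. \tag{2}$$

The ratios $I/m$, $W/m$ and $J/m$ are bounded above and below and have bounded derivatives of every order (App. B). Passing to a subsequence, we assume that they converge smoothly to $\bar I,\bar W,\bar J$. The *forgetting rate* is
$$r_t=-\tfrac12\,\tfrac d{dt}\log\bar I_t .$$

### 2.2 Three levels of autonomy

An *autonomous drift* is a smooth field $G(x)$ with bounded derivatives of each positive order. These bounds may depend on $m$. Let $p_t$ be the marginals of (1) with drift $G$ and initial law $\rho_0$. The *cost* of $G$ relative to an explanation is
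$$\mathcal C(G)=\int_0^T\!\!\int|G-F_t|^2\,p_t\,dx\,dt .$$
By Girsanov's theorem this is $4\sigma^2$ times the relative entropy between the two path laws. The natural scale is $m$, so cost $o(m)$ means that a typical coordinate feels asymptotically the same force.

A sequence of processes with marginals $p_t$ *matches* the path if $\sup_{t\in[0,T]}\mathrm{TV}(p_t,\rho_t)\to0$. This compares the joint laws of all $m$ coordinates, without normalization.

**Theorem 2 (Criterion for autonomy).** *Let the path be regular, and let $F_t$ be any explanation with noise $\sigma$. All conditions below are required for every $t\in[0,T]$.*

*(a) Some time-homogeneous Markov processes on $\mathcal X$ match the path if and only if*
$$r_t\ge0 .$$

*(b) Some autonomous drifts with noise $\sigma$ match the path at cost $o(m)$ if and only if*
$$r_t\ge\sigma^2\,\bar I_t/\bar W_t .$$

*(c) Some autonomous drifts with noise $\sigma$ match the path at bounded cost if and only if*
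$$r_t=\sigma^2\,\bar J_t/\bar I_t .$$

The conditions are nested by (2), and (b) is the inequality in the abstract. It states that a population can keep time accurately only by moving fast relative to its noise. When it holds, no other feature of the time dependence of $F_t$ matters.

**Example 3 (A decelerating cloud).** Let $\sigma=1$ and $\rho_t=\mathcal N(\mu_t,\Sigma)$, with $\dot\mu_t=e^{-rt}(1,\dots,1)$. Let $\Sigma^{-1}$ be diagonal, with half of its entries equal to $1$ and half equal to $3$. Then
$$I=\dot\mu^\top\Sigma^{-1}\dot\mu,\qquad W=|\dot\mu|^2,\qquad J=|\Sigma^{-1}\dot\mu|^2 .$$
The three conditions read $r\ge0$, $r\ge2$ and $r=5/2$. The three levels are therefore distinct.

### 2.3 Circulation, timing and noise

The conditions of Thm. 2 depend on the path and on $\sigma$, but not on $h_t$. When the truth is autonomous, this has a quantitative form.

**Corollary 4 (The time-local gauge survives autonomy).** *Suppose a regular path has a time-independent explanation. For every other explanation $F_t$ with the same noise, there is an autonomous drift $G$ with*
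$$\mathrm{Lip}(G)\le C,\qquad \sup_{t\in[0,T]}\mathrm{TV}(p_t,\rho_t)\le Cm^{-1/2},\qquad \mathcal C(G)\le C .$$
*The processes driven by $G$ and $F_t$ can be coupled so that $\mathbb E\sup_{t\le T}|Z^G_t-Z_t|^2\le C$.*

For a linear truth $Mx$, the circulation has squared norm at least $c\|M-M^\top\|_F^2$, which can be of order $m$. Taking $h_t=0$ in Cor. 4 produces an autonomous field with asymptotically the same marginals that lies within bounded distance of a curl-free field. No degeneracy of the covariance shapes is assumed.

**Corollary 5 (Autonomy constrains only the timing).** *For every regular path and every $\sigma>0$, there is a smooth increasing change of time after which condition (c) holds.*

At this resolution, snapshots that are ordered but not dated therefore carry no evidence about autonomy.

Dated snapshots do constrain the noise. Under (b), the admissible values of $\sigma^2$ are exactly those with $0<\sigma^2\le\min_t r_t\bar W_t/\bar I_t$. Under (c), at most one value is admissible.

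## 3 Constructing the autonomous field

### 3.1 Reading the time from the state

Let $z=\dot\ell_t/\sqrt{I_t}$ be the normalized temporal score. App. B builds a statistic $\tau(x)$ such that $\tau-t=z/\sqrt{I_t}+O(1/m)$ under $\rho_t$.

The substitution $F_{\tau(x)}(x)$ is not accurate enough. Its Fokker–Planck residual is of order one, because the clock error is multiplied by a fluctuation of order $\sqrt m$. We correct it by slightly changing the speed along the population's own velocity:
$$G^0(x)=\Big[F_t+\frac{\mathcal A\dot F_t}{I_t}\,\nabla\phi_t\Big](x)\,\Big|_{t=\tau(x)} . \tag{3}$$
On $\mathbb R^m$ the field is cut off outside a ball of radius $C\sqrt m$. To leading order, the remaining residual is the single Hermite mode $\kappa_t(z^2-1)$, where
$$\kappa_t=-\frac{\dot I_t}{2I_t}-\sigma^2\frac{J_t}{I_t}.$$

**Proposition 6 (Clock drift).** *For every explanation of a regular path, $G^0$ has bounded Lipschitz constant and bounded cost, and*
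$$\sup_{t\in[0,T]}\mathrm{TV}(p_t,\rho_t)\le\int_0^T|\kappa_t|\,dt+Cm^{-1/2}.$$

### 3.2 Tuning the noise of the clock

The mode $z^2-1$ changes the variance of the clock, so cancelling it requires a change in effective diffusivity.

A rapidly alternating shear along $\nabla\phi_t$ adds clock noise. To remove clock noise, we divide the population into lanes separated by thin barriers parallel to its motion. The barriers displace little mass but suppress diffusion across the lanes. With the best orientation, they lower the forgetting rate from $\sigma^2J/I$ to nearly $\sigma^2I/W$.

**Proposition 7 (Lanes and shear).** *For every explanation of a regular path and every $\delta>0$, there are autonomous drifts with cost at most $C_\delta$ such that*
$$\limsup_{m\to\infty}\ \sup_{t\in[0,T]}\mathrm{TV}(p_t,\rho_t)\le\int_0^T\big(\sigma^2\bar I_t/\bar W_t-r_t\big)_+\,dt+\delta .$$

App. D shows that no construction of cost $o(m)$ can match a path with a lower forgetting rate.

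## 4 Discussion

In high dimension the two roles proposed for autonomy separate. It is falsifiable, through a scalar relation among functionals of the marginals. It excludes no circulation, because every explanation passes or fails that relation together. When a high-dimensional fit returns a definite circulation, the answer rests either on the model class or on marginal differences that vanish in total variation.

The result has limits. It is asymptotic in $m$ and consistent with exact identifiability in each fixed dimension. It assumes a regular path, so multimodal populations with diverging Poincaré constants are not covered. Matching implies indistinguishability from any bounded number of individuals, and Cor. 4 extends this to $o(\sqrt m)$ individuals. Larger samples may reveal further consequences of autonomy, which we do not characterize.

# Appendix

## A Hypothesis ledger

| Claim | Hypotheses | Proof |
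|---|---|---|
| Props. 6 and 7; sufficiency in Thm. 2 | (R1)–(R3), tame explanation | App. C |
| Necessity in Thm. 2(a) | (R1)–(R3) | App. D.1 |
| Necessity in Thm. 2(b) | (R1)–(R3), tame explanation, bounded $a_t$ | App. D.1 |
| Necessity in Thm. 2(c) | (R1)–(R3), tame explanation | App. D.2 |
| Prop. 1; Cors. 4 and 5 | as stated | App. E |

In Apps. B–D we rescale time so that $\sigma=1$. This preserves all hypotheses and the integrals in Props. 6 and 7. We write $L_G=\Delta+G\cdot\nabla$ and $H=z^2-1$.

## B A calculus for macroscopic observables

### B.1 Two classes of functions

Allow tame fields to depend on finitely many time variables. If $b,b'$ are tame, then so are $\dot b$, $\nabla(b\cdot b')$ and $\nabla(\nabla\cdot b)$. This is immediate for affine fields.

On the torus, taking a divergence only restricts a sum. The Leibniz rule produces contractions of two arrays along one index. Such a contraction obeys the required bound: sum first over the free indices of the array that does not contain the fixed index. Schur's test also gives $\|\nabla b\|_{\rm op}\le C$.

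Let $\mathcal O$ and $\mathcal V$ be the smallest classes of scalar and vector functions with the following properties.

- Tame fields lie in $\mathcal V$. A scalar $u$ lies in $\mathcal O$ if $m\nabla u$ is tame and $u(\cdot,0)$ is bounded with all its time derivatives.
- $\mathcal O$ is closed under sums, products, and composition with smooth functions whose derivatives of each order, including order zero, are bounded uniformly in $m$. The class $\mathcal V$ is an $\mathcal O$-module.
- Time variables may be identified with each other, or replaced by a time-independent, $\mathcal T$-valued element of $\mathcal O$.

Every element of $\mathcal V$ is an $\mathcal O$-linear combination of tame fields with substituted times. The chain rule and induction show that both classes are closed under $\partial_t$. They also show that, for $u\in\mathcal O$ and $b,b'\in\mathcal V$,
$$m\nabla u\in\mathcal V,\qquad \frac{b\cdot b'}m\in\mathcal O,\qquad \frac{\nabla\cdot b}m\in\mathcal O, \tag{4}$$
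$$|u|+\frac{|b|}{\sqrt m}+\|\nabla b\|_{\rm op}\le C\Big(1+\frac{|x|^2}m\Big)^C . \tag{5}$$
On the torus the right side of (5) is a constant.

For functions of $(t,x)$, the notation $O(\delta)$ means a bound $C_p\delta$ in every $L^p(\rho_t)$ with $p<\infty$, uniformly for $t\in[0,T]$. The symbol $\approx$ means equality up to $O(m^{-1/2})$.

On $\mathbb R^m$, conditions (R1) and (R2) make $\rho_t$ Gaussian with covariance comparable to the identity and mean of norm at most $C\sqrt m$. So the right side of (5) is $O(1)$. The Poincaré inequality implies $\|u-\mathbb E_tu\|_p\le C_p\|\nabla u\|_p$ for $p\ge2$. Hence
$$u\approx\mathbb E_tu\qquad\text{for all }u\in\mathcal O. \tag{6}$$

Since $\frac d{dt}\mathbb E_tu=\mathbb E_t[\dot u+\nabla\phi\cdot\nabla u]$, the mean of any $u\in\mathcal O$ has bounded derivatives of all orders on $\mathcal T$. By (2), this applies to $I/m$, $W/m$ and $J/m$. Moreover,
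$$cm\le\mathbb E_t[f\dot\ell]\le\sqrt{CmI}$$
by (R2) and (R3). Together with (2), this bounds all three ratios below.

A *fluctuation* is an element $\xi\in\sqrt m\,\mathcal O$ with bounded mean. It satisfies $\xi=O(1)$ and $\nabla\xi=O(1)$. It is *centered* if $\mathbb E_t\xi=0$ for all $t$. Examples of centered fluctuations are $\mathcal An$ for $n\in m^{-1/2}\mathcal V$, and in particular $z=-\mathcal A(\nabla\phi/\sqrt I)$. Every element of $\mathcal O$ is also a fluctuation.

On $\mathbb R^m$, fix a smooth compactly supported function $\chi$ of $|x|^2/m$ that equals $1$ outside an event of $\rho_t$-probability at most $e^{-cm}$. On the torus put $\chi=1$. By (5), $\chi b$ and $\chi\xi$ have bounded Lipschitz constants for $b\in\mathcal V$ and $\xi\in\sqrt m\,\mathcal O$. Each drift constructed below is finally multiplied by $\chi$. This changes our estimates by $O(1/m)$, and we omit it from the notation.

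### B.2 The clock

**Lemma 8.** *There is a time-independent, $\mathcal T$-valued $\tau\in\mathcal O$ with*
$$\tau-t=\frac z{\sqrt I}+O(m^{-1}),\qquad \nabla\tau=\frac{\nabla z}{\sqrt I}+O(m^{-1}).$$

*Proof.* Normalize $f(0)=0$. Let $\Theta$ be a smooth $\mathcal T$-valued function with bounded derivatives that inverts $t\mapsto\mathbb E_tf/m$ on a fixed neighbourhood of $[0,T]$. By (6), $\tau_0=\Theta(f/m)$ satisfies $\tau_0\approx t$.

Put $u_t=\dot\ell_t/I_t\in\mathcal O$. Since $\mathbb E_t\ddot\ell=-I$, we have $\dot u\approx-1$. For $\tau_1=\tau_0+u_{\tau_0}$, Taylor's formula and (5) give
$$\tau_1=t+u_t+O(m^{-1}),\qquad \nabla\tau_1=(1+\dot u_{\tau_0})\nabla\tau_0+(\nabla u)_{\tau_0}=\nabla u_t+O(m^{-1}).$$
Finally, compose $\tau_1$ with a smooth map into $\mathcal T$ that is the identity near $[0,T]$. This alters it only on an event of probability smaller than every power of $1/m$. ∎

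A hat denotes substitution of $\tau(x)$ for $t$. Define the time-independent field $e=\widehat{\nabla\phi/\sqrt I}$.

**Lemma 9.** *Let $b\in\mathcal V$ and $n\in m^{-1/2}\mathcal V$. Let $\xi$ be a centered fluctuation, and put $c_\xi=\mathbb E_t[z\xi]$.*

*(i) $\hat b-b\approx z\dot b/\sqrt I$ and $\mathcal A(\hat b-b)\approx\mathcal A(z\dot b/\sqrt I)$.*

*(ii) $\hat\xi\approx\xi-c_\xi z$ and $\nabla\hat\xi\approx\nabla\xi-c_\xi\nabla z$.*

*(iii) $\mathcal Ae\approx-z$, $\ e\cdot\nabla z\approx1$, and $e\cdot\nabla\hat\xi\approx0$.*

*(iv) With $\zeta=\widehat{\mathcal An}$,*
$$\mathcal A(zn)\approx z\zeta-\mathbb E_t[n\cdot\nabla z]\,H,\qquad \mathcal A(\zeta e)\approx-z\zeta .$$

*Proof.* (i) The first claim is Taylor's formula. For the second, keep the time in $\mathcal A$ fixed and write
$$\mathcal A\hat b=(\mathcal Ab_u)\big|_{u=\tau}+\hat{\dot b}\cdot\nabla\tau .$$
Expand the first term about $u=t$. The coefficients $\mathcal A\dot b$ and $\mathcal A\ddot b$ have mean zero, so they are $O(\sqrt m)$. The third-order remainder is $O(m\cdot m^{-3/2})$. Lemma 8 therefore gives
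$$\mathcal A(\hat b-b)\approx\frac{z\,\mathcal A\dot b+\dot b\cdot\nabla z}{\sqrt I},$$
which is the claim.

(ii) Differentiating $\mathbb E_t\xi=0$ and using (6) gives $\dot\xi=-\sqrt I\,c_\xi+O(1)$. Insert this and Lemma 8 into Taylor's formula, and into $\nabla\hat\xi=\widehat{\nabla\xi}+\hat{\dot\xi}\,\nabla\tau$.

(iii) Applying (i) to $\sqrt{m/I}\,\nabla\phi$ and dividing by $\sqrt m$ gives $e\approx\nabla\phi/\sqrt I$ and $\mathcal Ae\approx-z$. By (6) and integration by parts,
$$e\cdot\nabla\xi\approx\mathbb E_t[\nabla\phi\cdot\nabla\xi]/\sqrt I=c_\xi .$$
Since $c_z=1$, the remaining claims follow from (ii).

(iv) For $\xi=\mathcal An$ we have $c_\xi=-\mathbb E_t[n\cdot\nabla z]$. Apply (ii) and (6) to $\mathcal A(zn)=z\,\mathcal An+n\cdot\nabla z$. Apply (iii) to $\mathcal A(\zeta e)=\zeta\,\mathcal Ae+e\cdot\nabla\zeta$. ∎

### B.3 Two stability estimates

**Lemma 10.** *Drive $Z^G$ and $Z$ by $G$ and $F_t$, with the same initial point and the same Brownian motion. Then*
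$$\mathbb E\sup_{t\le T}|Z_t^G-Z_t|^2\le C\,\mathcal C(G).$$
*If $|G-F_t|\le\Phi_t$, where $\Phi_t$ has bounded Lipschitz constant and $\mathbb E_t\Phi_t^2\le C$, then $\mathcal C(G)$ is bounded.*

*Proof.* Let $D_t=|Z_t^G-Z_t|$, using lifts on the torus. Then $\dot D\le CD+|G-F_t|(Z^G_t)$, and Grönwall's inequality gives the first claim. For the second, use $|G-F_t|(Z_t^G)\le\Phi_t(Z_t)+CD_t$, first to bound $D$ and then to bound the cost. ∎

In the next lemma, the norms of $R_0$, $b$ and $\nabla g$ are taken in $L^p(\rho_t\,dx\,dt)$.

**Lemma 11.** *Let $c\rho\le\tilde\rho\le C\rho$, and suppose*
$$\partial_t\tilde\rho-L_G^*\tilde\rho=\rho\,(R_0+\mathcal Ab),\qquad \|R_0\|_1+\|b\|_2\le C .$$
*Then for $t\le T$,*
$$\|\tilde\rho_t-p_t\|_{L^1}\le\|\tilde\rho_0-p_0\|_{L^1}+\|R_0\|_1+C'\|b\|_2,$$
*where $C'$ depends only on $c$ and $C$.*

*Proof.* Let $g$ solve $\partial_ug+L_Gg=0$ on $[0,t]$, with smooth compactly supported terminal data bounded by $1$. Then
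$$\frac d{du}\int g^2\tilde\rho=2\int|\nabla g|^2\tilde\rho+\mathbb E_u[g^2R_0-2g\,b\cdot\nabla g].$$
Integrating and applying Young's inequality gives $\|\nabla g\|_2\le C'$. The claim follows by integrating
$$\frac d{du}\int g\,(\tilde\rho-p)=\mathbb E_u[gR_0-b\cdot\nabla g]$$
and taking the supremum over terminal data. ∎

## C The constructions

### C.1 Proof of Prop. 6

Differentiating the Fokker–Planck equation gives $\ddot\rho=L_F^*\dot\rho-\nabla\cdot(\rho\dot F)$. Hence
$$\dot I=\int\big(2\dot\ell\,\ddot\rho-\dot\ell^2\dot\rho\big)=\mathbb E_t\big[2\dot\ell\,L_F\dot\ell-L_F\dot\ell^2+2\dot F\cdot\dot s\big]=-2J+2\,\mathbb E_t[\dot F\cdot\dot s]. \tag{7}$$
Thus $\kappa=-\mathbb E_t[n\cdot\nabla z]$ for $n=\dot F/\sqrt I$.

Formula (3) reads $G^0=\hat F+\widehat{\mathcal An}\,e$, so $G^0\in\mathcal V$. Lemma 9(i) and (iv) give
$$G^0-F=O(1),\qquad \mathcal A(G^0-F)\approx\kappa H. \tag{8}$$

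Now $\partial_t\rho-L_{G^0}^*\rho=\rho\,\mathcal A(G^0-F)$ and $\mathbb E_t|H|\le2$. Lemma 11 with $\tilde\rho=\rho$ and $b=0$ proves the total variation bound. After the cutoff, $G^0$ has bounded Lipschitz constant. Lemma 10 with $\Phi_t=|G^0-F_t|$ bounds the cost. ∎

### C.2 Proof of Prop. 7

Fix $\varepsilon\in(0,1)$ and a large frequency $\lambda$. In this subsection, constants in $O(\cdot)$ may depend on $\varepsilon$ but not on $\lambda$. The notation $o(1)$ means convergence to zero in every $L^p(\rho_t)$, uniformly in $t$, as $m\to\infty$ with $\varepsilon$ and $\lambda$ fixed.

**Step 1: the lane coordinate.** We need an auxiliary direction in case (2) is an equality. Put
$$f_*=m^{-1/2}\sum_i\pm x_i\quad\text{on }\mathbb R^m,\qquad f_*=\sqrt{2/m}\,\sum_i\sin(x_i+\vartheta_i)\quad\text{on }\mathbb T^m,$$
with independent uniform signs or phases. For fixed $x$ and $b$, averaging over them gives $\mathbb E(b\cdot\nabla f_*)^2=|b|^2/m$ and $\mathbb E(|\nabla f_*|^2-1)^2\le1/m$.

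Hence, for some deterministic choice, the $\rho_t$-means of
$$\nabla f_*\cdot\nabla z,\qquad \nabla f_*\cdot\nabla\phi/\sqrt m,\qquad |\nabla f_*|^2-1$$
tend to zero in $L^2(dt)$. These three functions lie in $\mathcal O$. Their means are therefore uniformly Lipschitz in $t$ and tend to zero uniformly. By (6), all three functions are $o(1)$.

Normalize $\phi_t(0)=0$, and define the centered fluctuation
$$\xi=z-\frac{\sqrt I}W(\phi-\mathbb E_t\phi)+\varepsilon(f_*-\mathbb E_tf_*).$$
Then $c_\xi=\mathbb E_t[\nabla\phi\cdot\nabla\xi]/\sqrt I=1-1+o(1)$.

Put $y=\hat\xi$ and $n=\nabla y$. Both are time-independent. By Lemma 9, (2) and (6),
$$n\cdot\nabla z=P+o(1),\qquad |n|^2=N+o(1),\qquad e\cdot n=o(1), \tag{9}$$
where
$$P=\bar J/\bar I-\bar I/\bar W\ge0,\qquad N=P+\varepsilon^2 .$$

**Step 2: the flux across lanes.** Let $v=F-s$ and $V=G^0-s$. Then $\mathcal Av=-\dot\ell$, and (8) gives
$$V=v+O(1),\qquad \dot\ell+\mathcal AV\approx\kappa H .$$

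Both $v\cdot n$ and $(\partial_t+v\cdot\nabla)z$ lie in $\sqrt m\,\mathcal O$. The first has mean $\sqrt I\,\mathbb E_t[zy]$, which is bounded by Lemma 9(ii). The second has mean $\frac d{dt}\mathbb E_tz=0$. So both are $O(1)$.

It follows that
$$\zeta_1=(G^0-\hat s)\cdot n,\qquad \zeta_2=\widehat{\mathcal An}$$
are time-independent fluctuations. Lemma 9(i) and (iv) give
$$V\cdot n=\zeta_1+Pz+o(1),\qquad \mathcal A(zn)=z\zeta_2-PH+o(1),\qquad (\partial_t+V\cdot\nabla)z=O(1). \tag{10}$$

**Step 3: the drift.** Write $\langle\cdot\rangle$ for the average over a period $2\pi$, and a prime for the derivative in the periodic variable $\theta$. Choose a smooth, even, positive, periodic $\nu$ with
$$\langle\nu\rangle=1,\qquad\langle|\nu-1|\rangle\le\varepsilon,\qquad\langle1/\nu\rangle=1/\varepsilon .$$
A normalized constant with one narrow notch of suitable depth has these properties.

Put $\gamma=r-\bar I/\bar W$ and $Q=(1-\varepsilon)P/N$. Choose a smooth function $\beta$ on $\mathcal T$ with
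$$\big|\beta^2\langle\sin^2\theta/\nu\rangle/N-\gamma_+\big|\le\varepsilon .$$
With $\theta=\lambda y(x)$, define the autonomous drift
$$G=G^0+\nabla\log\nu(\theta)+\frac d{\nu(\theta)},\qquad d=\lambda\hat\beta\cos\theta\;e+\big(1-\nu(\theta)\big)\frac{\zeta_1}{\hat N}\,n-\hat Q\,\zeta_2\,e .$$
The term $\nabla\log\nu$ creates the barriers. The three terms of $d$ are the shear, a force that preserves the flux $\zeta_1$ through the barriers, and a speed correction.

After the cutoff,
$$|G-F_t|\le|G^0-F_t|+C_{\varepsilon,\lambda}\big(1+|\chi\zeta_1|+|\chi\zeta_2|\big).$$
By Lemma 10, the cost is bounded uniformly in $m$.

**Step 4: an approximate solution.** Let $\omega(t,\theta)$ be the periodic, mean-zero solution of
$$N\nu\,\omega'=P(\nu-\varepsilon)-\beta\sin\theta. \tag{11}$$
It exists because $\langle\varepsilon/\nu\rangle=1$ and $\langle\sin\theta/\nu\rangle=0$. From (11),
$$\langle\nu\omega'\rangle=Q,\qquad \langle\omega\cos\theta\rangle=-\langle\omega'\sin\theta\rangle=\beta\langle\sin^2\theta/\nu\rangle/N. \tag{12}$$

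Let $z^*=\sqrt\lambda\,k(z/\sqrt\lambda)$, where $k\in C_c^\infty$ is the identity on $[-1,1]$. Set
$$\varphi=\lambda^{-1}z^*\omega,\qquad \tilde\rho=\rho\,\nu\,(1+\varphi).$$
For large $\lambda$, the ratio $\tilde\rho/\rho$ is bounded above and below by positive constants depending only on $\varepsilon$. The residual $R=\rho^{-1}(\partial_t\tilde\rho-L_G^*\tilde\rho)$ is exactly
$$R=\nu(1+\varphi)(\dot\ell+\mathcal AV)+(\partial_t+V\cdot\nabla)\big[\nu(1+\varphi)\big]+\mathcal Ad+\mathcal A(\varphi d)-\mathcal A(\nu\nabla\varphi).$$

Each term is $O(\lambda)+o(1)$, and $\mathbf 1_{z^*\ne z}\le z^4/\lambda^2$. We may therefore compute with $z$ in place of $z^*$. Up to $O(1/\lambda)+o(1)$, Lemma 9 and (9)–(10) give
$$\begin{aligned}
\nu(1+\varphi)(\dot\ell+\mathcal AV)&=\nu\kappa H,\\
(\partial_t+V\cdot\nabla)[\nu(1+\varphi)]&=\big[\lambda\nu'+(\nu\omega)'z\big](\zeta_1+Pz),\\
\mathcal Ad&=-\lambda\beta z\cos\theta-\lambda\nu'\zeta_1+(1-\nu)\,\mathcal A(\zeta_1n/\hat N)+Qz\zeta_2,\\
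\mathcal A(\varphi d)&=-\beta\omega\cos\theta\,H+\big((1-\nu)\omega\big)'z\zeta_1,\\
-\mathcal A(\nu\nabla\varphi)&=-\lambda N(\nu\omega')'z-\nu\omega'(z\zeta_2-PH)-(\nu\omega)'P .
\end{aligned}$$

The terms of order $\lambda$ sum to $\lambda z\,[P\nu'-\beta\cos\theta-N(\nu\omega')']$, which vanishes by (11).

Every remaining term has the form $q(t,\theta)\,Y$, where $q$ is periodic in $\theta$ and $Y$ is a polynomial in fluctuations. Let $\tilde q$ be a periodic primitive of $q-\langle q\rangle$. Since $\mathcal A(Yn)=O(1)$,
$$(q-\langle q\rangle)\,Y=\mathcal A\Big(\frac{\tilde q\,Y\,n}{\lambda N}\Big)+O(1/\lambda)+o(1). \tag{13}$$
Use (13) to replace each $q$ by its average. By (12), the terms in $z\zeta_2$ cancel, and
$$R=\Big[\kappa+QP-\frac{\beta^2\langle\sin^2\theta/\nu\rangle}N\Big]H+\mathcal Ab+O(1/\lambda)+o(1),\qquad b=O(1/\lambda).$$

**Step 5: conclusion.** We have $\kappa+P\to\gamma$ uniformly, and $|QP-P|\le\varepsilon P+\varepsilon^2$. So the bracket has absolute value at most $(-\gamma)_++C_0\varepsilon+o(1)$, with $C_0$ independent of $\varepsilon$.

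Taking expectations in (13) with $Y=1$ and $q=|\nu-1|$ gives
$$\|\tilde\rho_t-\rho_t\|_{L^1}\le\varepsilon+O(1/\lambda)+o(1).$$
Lemma 11 now yields
$$\limsup_{m\to\infty}\ \sup_t\mathrm{TV}(p_t,\rho_t)\le\int_0^T(-\gamma_t)_+\,dt+(C_0T+1)\varepsilon+\frac{C_\varepsilon}\lambda .$$
Choose $\varepsilon$ small and then $\lambda$ large. ∎

### C.3 Sufficiency in Thm. 2

Part (c) follows from Prop. 6. For (b), apply Prop. 7 with $\delta=\delta_m\to0$ slowly enough that its error bound applies and $C_{\delta_m}=o(m)$.

For (a), apply Prop. 7 to the minimum-action explanation with noise $\sigma'$. If $r\ge0$, the integral in its bound is at most $C\sigma'^2$. Let $\sigma'$ and $\delta$ tend to zero sufficiently slowly. ∎

## D Necessity

### D.1 Parts (a) and (b)

Fix $0<t_0<t_1<T$ and a smooth function $\eta$. Put
$$t'=t+\eta(t)/\sqrt m,\qquad q_t=p_{t'},\qquad \Lambda_j=\log(\rho_{t_j'}/\rho_{t_j})\quad(j=0,1).$$
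Taylor expansion about $t_j'$ shows that, under $\rho_{t_j'}$, the variable $\Lambda_j$ has bounded second moment and mean $\frac12\eta(t_j)^2\bar I_{t_j}+o(1)$.

Let $\Lambda_1^*$ be $\Lambda_1$ clipped to $[-M,M]$, and let $\Lambda_0^*$ be $\Lambda_0$ clipped to $[-2M,2M]$. Since the processes match the path,
$$\int\Lambda_j^*\,dq_{t_j}=\tfrac12\eta(t_j)^2\bar I_{t_j}+O(1/M)+o(1). \tag{14}$$

Let $\mathsf P_t$ be the semigroup of the matching process, and put $g_t=\mathsf P_{t_1-t}e^{\Lambda_1^*}\in[e^{-M},e^M]$. Using matching and $e^{-\Lambda_0^*}\le e^{-\Lambda_0}+e^{-2M}$, we get
$$\begin{aligned}
\int g_{t_0}e^{-\Lambda_0^*}\,dq_{t_0}&\le\int g_{t_0}\,dp_{t_0}+e^{-M}+o(1)\\
&=\int e^{\Lambda_1^*}\,dp_{t_1}+e^{-M}+o(1)\le1+2e^{-M}+o(1).
\end{aligned}$$
Jensen's inequality then gives
$$\int\log g_{t_0}\,dq_{t_0}\le\int\Lambda_0^*\,dq_{t_0}+2e^{-M}+o(1). \tag{15}$$

**Part (a).** Take $\eta\equiv1$. Time homogeneity gives $q_{t_1}=q_{t_0}\mathsf P_{t_1-t_0}$. By Jensen's inequality, $\int\Lambda_1^*\,dq_{t_1}\le\int\log g_{t_0}\,dq_{t_0}$. Combine this with (14) and (15), and let $m\to\infty$ and then $M\to\infty$. We obtain $\bar I_{t_1}\le\bar I_{t_0}$, so $r\ge0$.

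**Part (b).** We first show that circulation does not contribute to the speed of $p_t$. Let $\psi=\log(p/\rho)$. The relative entropy identity
$$\frac d{dt}\int\psi\,p=-\int|\nabla\psi|^2p+\int(G-F)\cdot\nabla\psi\;p$$
and $p_0=\rho_0$ give $\iint|\nabla\psi|^2p\le\mathcal C(G)=o(m)$.

The velocity of $p$ is $\nabla\phi+h+(G-F)-\nabla\psi$. Moreover,
$$p\,h=\nabla\cdot(p\,a)-p\,a\nabla\psi,$$
and $\nabla\cdot(p\,a)$ is divergence-free because $a$ is antisymmetric. Thus $\partial_tp+\nabla\cdot(pw)=0$, with
$$w=\nabla\phi+(G-F)-\nabla\psi-a\nabla\psi,\qquad \iint|w-\nabla\phi|^2p=o(m).$$
Since $\nabla\phi$ has bounded Lipschitz constant, Lemma 10 gives $\int|\nabla\phi_t|^2p_t=W_t+o(m)$. Therefore
$$\frac1m\int|w_t|^2p_t\longrightarrow\bar W_t\quad\text{in }L^1([0,T]). \tag{16}$$

Because $G$ is autonomous,
$$\partial_tq=L_G^*q-\frac{\dot\eta}{\sqrt m}\,\nabla\cdot(q\,w_{t'}).$$
The function $u=\log g$ satisfies $\partial_tu+L_Gu=-|\nabla u|^2$. Hence
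$$\frac d{dt}\int u\,q=\int\Big(-|\nabla u|^2+\frac{\dot\eta}{\sqrt m}\,w_{t'}\cdot\nabla u\Big)q\ \le\ \frac{\dot\eta^2}{4m}\int|w_{t'}|^2p_{t'} .$$
Integrate over $[t_0,t_1]$, use (14)–(16), and let $m\to\infty$ and then $M\to\infty$. This gives
$$\tfrac12\big[\eta^2\bar I\,\big]_{t_0}^{t_1}\le\tfrac14\int_{t_0}^{t_1}\dot\eta^2\,\bar W\,dt .$$
Choose $\eta>0$ with $\dot\eta=2\eta\bar I/\bar W$. The inequality becomes
$$\int_{t_0}^{t_1}\eta^2\bar I\,\big(\bar I/\bar W-r\big)\,dt\le0 .$$
Since $t_0$ and $t_1$ are arbitrary, $r\ge\bar I/\bar W$. ∎

### D.2 Part (c)

Suppose $G$ matches the path at bounded cost. By Lemma 10, any function that is $O(1)$ and has bounded Lipschitz constant is also bounded in $L^2(p_t)$. Applying this to $|G^0-F_t|$ shows that the time-independent field $d=G-G^0$ satisfies $\iint|d|^2p\le C$.

Choose an even, nonnegative $q\in C_c^\infty(\mathbb R)$ equal to $1$ on $[-2,2]$. The odd function $uq(u)-q'(u)$ has a primitive $g\in C_c^\infty(\mathbb R)$. For $\eta\in C_c^\infty(0,T)$, put
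$$\Psi=\eta(t)\,g(z)\,\chi,\qquad Y=(\partial_t+L_{G^0})\Psi .$$
The equation for $p$ gives
$$\iint Y\,p+\iint d\cdot\nabla\Psi\;p=0. \tag{17}$$

**The first term.** The function $\xi=(\partial_t+L_{G^0})z$ is a fluctuation, because $(\partial_t+L_F)z$ has mean zero and $G^0-F=O(1)$. By (4) and (5), $|Y|\le C(1+|\chi\xi|)$. So $Y$ is bounded in both $L^2(p_t)$ and $L^2(\rho_t)$. Matching, Cauchy–Schwarz and (8) give
$$\iint Yp=\iint Y\rho+o(1)=-\int\eta\,\kappa\;\mathbb E_t[g(z)H]\,dt+o(1).$$

For $k\in C_c^\infty$, the identity $\mathbb E_t\mathcal A(k(z)e)=0$ and Lemma 9(iii) give $\mathbb E_t[k'(z)-zk(z)]=o(1)$. Use this with $k(u)=ug(u)$ and then with $k(u)=uq(u)$. Together with Chebyshev's inequality, it yields
$$\mathbb E_t[g(z)H]=\mathbb E_t[zg'(z)]+o(1)=\mathbb E_tq(z)+o(1)\ge\tfrac34+o(1).$$

**The second term.** We have $|\nabla\Psi|\le C$. Replacing $d$ by $d\,\mathbf 1_{|d|\le M}$ changes the integral by at most $C/M$. Replacing $p$ by $\rho$ then changes it by $o(1)$.

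By Lemma 9(i), $\nabla\Psi\approx\eta\,g'(z)\,\widehat{\nabla z}$. What remains is
$$\iint\alpha(x)\,\eta(t)\,g'(z)\,\rho_t,\qquad \alpha=\mathbf 1_{|d|\le M}\;d\cdot\widehat{\nabla z},$$
where $\alpha$ is time-independent and is $O(1)$ for fixed $M$. Since $\dot z/\sqrt I\approx-1$,
$$\rho^{-1}\,\partial_t\big(\eta\,q(z)\,\rho/\sqrt I\big)\approx\eta\,\big(zq(z)-q'(z)\big)=\eta\,g'(z).$$
The time derivative integrates to zero against $\alpha$, so the remaining integral is $o(1)$. Letting $M\to\infty$ shows that the second term of (17) tends to zero.

Consequently $\int\eta\,\kappa\,\mathbb E_t[g(z)H]\,dt\to0$ for every $\eta$. The functions $\kappa$ converge uniformly to $r-\bar J/\bar I$. If this limit were nonzero somewhere, a nonnegative, nonzero $\eta$ supported where it has one sign would give a contradiction. ∎

## E Examples and corollaries

**Proof of Prop. 1.** (i) The score is tame, and the Poincaré constant is $\|\Sigma_t\|_{\rm op}$. The velocity is $\nabla\phi=\dot\mu+S(x-\mu)$, where
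$$S=\int_0^\infty e^{-u\Sigma}\,\dot\Sigma\,e^{-u\Sigma}\,du$$
is bounded with all its time derivatives.

A tame drift generating the path differs from $\sigma^2s+\nabla\phi$ by a tame $h$ with $\mathcal Ah=0$. Comparing coefficients gives $h=M(x-\mu)$ with $M\Sigma$ antisymmetric. Take $a=-M\Sigma$.

(ii) With $v=\nabla\phi$, the score solves
$$\dot s+(v\cdot\nabla)s=-(\nabla v)^\top s-\nabla(\nabla\cdot v).$$
Differentiate $j$ times in space and integrate along the flow. The $j$-th derivative array of $s$ is then bounded entrywise by its initial value plus a time integral. The integrand consists of a derivative array of $\nabla(\nabla\cdot v)$ and of one-index contractions of derivative arrays of $v$ with those of $s$ of order at most $j$.

The contraction bound of App. B.1, Grönwall's inequality and induction on $j$ give the spatial bounds. The time derivatives are tame because $\dot s=-\nabla(\nabla\cdot v+v\cdot s)$. The initial law has a bounded Poincaré constant by tensorization, and the flow has a bounded Lipschitz constant. This gives (R2).

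For the last claim, take $f=\dot\ell_{t_0}$. The derivative of $\mathbb E_tf$ at $t_0$ equals $I_{t_0}$, and its second derivative is at most $Cm$ in absolute value. ∎

**Proof of Cor. 4.** Applying (7) to the time-independent explanation gives $\kappa\equiv0$ for each $m$. The quantity $\kappa$ depends only on the path and on $\sigma$. Apply Prop. 6 and Lemma 10 to $F_t$. ∎

**Proof of Cor. 5.** Choose $w>0$ on $\mathcal T$ with $w'=-\sigma^2\bar J/\sqrt{\bar I}$, by taking a large constant of integration. Let $\vartheta$ solve
$$\dot\vartheta=w(\vartheta)\big/\sqrt{\bar I_\vartheta},\qquad \vartheta(0)=0 .$$
The path $u\mapsto\rho_{\vartheta(u)}$ is regular, with observation window $[0,\vartheta^{-1}(T)]$. Both $I$ and $J$ are multiplied by $\dot\vartheta^2$, so their ratio is unchanged and the new limiting Fisher information is $w(\vartheta)^2$. The new forgetting rate is
$$-\frac{w'\dot\vartheta}w=\sigma^2\,\frac{\bar J}{\bar I},$$
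which is condition (c). ∎
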